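# A SHORT PROOF OF FUJISHIGE'S THEOREMS ON SUBMODULAR INEQUALITIES WITH $\{0,\pm1\}$-COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujishige determined when the system $a\cdot x\le f(a)$ $(a\in\mathcal D)$ is consistent, where $f$ is submodular on a sublattice $\mathcal D$ of $\{0,\pm1\}^E$. He also proved that it is totally dual integral if $\mathcal D$ and $f$ satisfy a further cancellation condition. We give short proofs of both theorems under the original hypotheses. An integral dual optimum is obtained by sorting a multiple of a rational optimum and taking every $k$-th row from the two ends. Total unimodularity is not used.

## 1. INTRODUCTION

This paper gives elementary proofs of the consistency theorem and the total dual integrality theorem of S. Fujishige [4, Theorems 3.1 and 4.2]. The original proof of the latter uses two uncrossing procedures and then shows by pivoting that the surviving rows form a totally unimodular matrix. We instead split $k$ times a suitable rational dual optimum into $k$ integral dual solutions by an explicit rule, which is verified by counting.

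Only two facts are assumed: the Farkas lemma, and the fact that a linear program in nonnegative variables with an optimal solution has an optimal vertex. Section 5 compares the proofs and credits the earlier ideas that we use.

## 2. DEFINITIONS

Let $E$ be a nonempty finite set. We identify a pair $(X,Y)$ of disjoint subsets of $E$ with the vector that is $1$ on $X$, $-1$ on $Y$ and $0$ elsewhere. Vectors are ordered componentwise, and $\vee$, $\wedge$ denote the componentwise maximum and minimum. Throughout, $\mathcal D\subseteq\{0,\pm1\}^E$ is closed under $\vee$ and $\wedge$, and $f\colon\mathcal D\to\mathbb R$ is *submodular*:

$$f(a)+f(b)\ge f(a\vee b)+f(a\wedge b)\qquad(a,b\in\mathcal D).\tag{2.1}$$

The system to be studied, in the unknown $x\in\mathbb R^E$, is

$$a\cdot x\le f(a)\qquad(a\in\mathcal D).\tag{2.2}$$

A *list* is a finite, possibly empty, sequence $L=(a_1,\dots,a_m)$ of elements of $\mathcal D$, with repetitions allowed. We regard it as a matrix with rows $a_i$ and columns indexed by $E$. Its *sum* and *cost* are

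$$s(L)=\sum_i a_i,\qquad f(L)=\sum_i f(a_i).$$

To *sort* $L$ is to rearrange each column separately into nonincreasing order. Sorting changes neither the sum nor the number of nonzero entries, and the resulting rows form a nonincreasing chain.

**Lemma 2.1:** Sorting a list gives a list of no greater cost.

(Proof) Replace two adjacent rows $a,b$ by $a\vee b,\ a\wedge b$. The rows stay in $\mathcal D$, the cost does not increase, and in every column the two entries are put in order. Do this at positions $(1,2),(2,3),\dots,(m-1,m)$, and make $m$ such passes. This performs bubble sort on all columns at once. Q.E.D.

## 3. CONSISTENCY

**Theorem 3.1** (Fujishige): The system (2.2) has a solution if and only if

$$f(a)+f(-a)\ge0\quad\text{whenever } a\ge0 \text{ and } a,-a\in\mathcal D.\tag{3.1}$$

(Proof) "Only if" part: Add the inequalities for $a$ and $-a$.

"If" part: Suppose that (2.2) has no solution. The Farkas lemma gives $\lambda\ge0$ with $\sum_a\lambda(a)a=0$ and $\sum_a\lambda(a)f(a)<0$. Rational points are dense in a rational polyhedral cone, so we may take $\lambda$ rational and then, by scaling, integral. Thus some list $L=(a_1,\dots,a_m)$ has sum $0$ and negative cost. By Lemma 2.1 we may assume that $L$ is sorted.

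Each column now has as many $1$'s at the top as $-1$'s at the bottom, so $a_{m+1-i}=-a_i$ for all $i$. The rows $a_i$ and $-a_i$ are comparable, so one of them is nonnegative. Hence (3.1) gives

$$2f(L)=\sum_{i=1}^m\bigl(f(a_i)+f(-a_i)\bigr)\ge0,$$

a contradiction. Q.E.D.

## 4. TOTAL DUAL INTEGRALITY

The dual of maximizing $c\cdot x$ subject to (2.2) is

$$\text{Problem (P}^*\text{):}\quad\text{minimize }\sum_{a\in\mathcal D}\lambda(a)f(a)\quad\text{subject to }\sum_{a\in\mathcal D}\lambda(a)a=c,\quad\lambda\ge0.$$

The system (2.2) is *totally dual integral* if, for every $c\in\mathbb Z^E$ for which this minimum is attained, it is attained by an integral $\lambda$. The integral feasible solutions of (P\*) are exactly the multiplicity vectors of lists with sum $c$.

The additional hypothesis of [4] is the following.

**(§)** Whenever $(X_1,Y_1)\ge(X_2,Y_2)$ in $\mathcal D$, with $X_1\cap Y_2\neq\emptyset$ and $X_2\cup Y_1\ne\emptyset$, the pairs $(X_1-Y_2,Y_1)$ and $(X_2,Y_2-X_1)$ belong to $\mathcal D$, and

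$$f(X_1,Y_1)+f(X_2,Y_2)\ge f(X_1-Y_2,Y_1)+f(X_2,Y_2-X_1).$$

Say that two rows *conflict* if in some column one has $1$ and the other has $-1$. The replacement in (§) turns all such opposite entries of the two rows into zeros.

**Theorem 4.1** (Fujishige): If $\mathcal D$ and $f$ satisfy (§), then (2.2) is totally dual integral.

(Proof) Let $c\in\mathbb Z^E$, and suppose that (P\*) attains its minimum $v$. The constraints of (P\*) have integer data, so an optimal vertex is rational, even if $f$ is not. Clearing denominators gives a positive integer $k$ and a list $L$ with

$$s(L)=kc,\qquad f(L)\le kv.\tag{4.1}$$

For this $k$, choose a list satisfying (4.1) with the fewest nonzero entries. By Lemma 2.1 we may assume that it is sorted. Then

$$\text{a row containing both }1\text{ and }-1\text{ conflicts with no row.}\tag{4.2}$$

Indeed, a conflicting pair involving such a row is comparable and has $X_2\cup Y_1\ne\emptyset$. Applying (§) to it would preserve (4.1) and remove nonzero entries.

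Let $a_1\ge\dots\ge a_l$ be the rows containing a $1$, numbered from the top. Let $b_1\le\dots\le b_n\le0$ be the remaining rows, numbered *from the bottom*. Either block may be empty. For $r=1,\dots,k$ let

$$L_r=\text{the list of all }a_i\text{ and all }b_i\text{ with }i\equiv r\pmod k.\tag{4.3}$$

It suffices to show that $s(L_r)=c$ for every $r$. The cheapest $L_r$ then costs at most $v$ by (4.1), and so gives an integral optimal solution.

Write columns in the order $(a_1,\dots,a_l\mid b_1,\dots,b_n)$. Call a vector indexed in this way *balanced* if its entries have the same sum over each of the $k$ classes (4.3). Column $u_e$ of $L$ has total $kc(e)$, so we must show that every $u_e$ is balanced. With exponents denoting repetition, observe that

$$w(p,q)=\bigl(1^p\,0^{l-p}\mid(-1)^q\,0^{n-q}\bigr)\ \text{ is balanced if }k\text{ divides its total }p-q.\tag{4.4}$$

This is because the first $\min(p,q)$ entries of the two blocks cancel within each class, leaving $|p-q|$ equal entries in consecutive positions of one block.

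If no $a_i$ has $-1$ in column $e$, then $u_e$ has the form $w(p,q)$ and is balanced.

Otherwise $a_l(e)=-1$. Choose $e'$ with $a_l(e')=1$. By (4.2) applied to $a_l$, column $e$ contains no $1$ and column $e'$ contains no $-1$. Since $L$ is sorted,

$$u_e=\bigl(0^p\,(-1)^{l-p}\mid(-1)^n\bigr),\qquad u_{e'}=\bigl(1^l\mid0^n\bigr)$$

for some $p$. Thus $u_{e'}=w(l,0)$ and $u_e+u_{e'}=w(p,n)$. Their totals are $kc(e')$ and $k(c(e)+c(e'))$, so both are balanced by (4.4). Hence so is their difference $u_e$. Q.E.D.

## 5. RELATION TO OTHER PROOFS

### (a) The Original Proof

The closest earlier work is [4], which contains the only earlier proof of Theorem 4.1 in full generality that we know. That proof rests on three lemmas.

- Lemma 4.1 of [4] produces an optimum supported on a chain. Its proof is omitted there as standard. Here its role is played by Lemma 2.1.
- Lemma 4.3 of [4] applies (§) repeatedly. It must select pairs so that the chain survives, and it must prove termination. Here one minimal choice suffices, because sorting restores the chain without changing the number of nonzero entries.
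- Lemma 4.4 of [4] proves total unimodularity from forbidden submatrices. It uses a case analysis, a pivot and three appeals to the total unimodularity of consecutive-ones matrices. The integrality theorem for totally unimodular systems then finishes the proof. All of this is replaced by the rule (4.3) and the count (4.4), which is the main simplification. We neither use nor reprove that lemma.

Our proof of Theorem 3.1 keeps Fujishige's plan of applying the Farkas lemma, passing to a chain and pairing opposite rows. The gain there is smaller: sorted columns exhibit all the pairs at once, so no induction is needed.

### (b) Uncrossing

Lemma 2.1 is a form of the classical uncrossing technique; see L. Lovász [6] and J. Edmonds and R. Giles [3]. The general framework of A. Schrijver [7], like [4], obtains total dual integrality from the total unimodularity of uncrossed subsystems. For a related class of lattice polyhedra, Fujishige and B. Peis [5] give a reduction to submodular flows. None of these results is needed above.

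### (c) Equitable Partitions

Proving integrality by dividing a multiple of a solution into equal shares is an established idea. For totally unimodular matrices see S. Baum and L. E. Trotter [1] and D. de Werra [10]. For equitable subpartitions as a route to total dual integrality see X. Chen, Z. Chen and W. Zang [2].

It is folklore that cyclic colouring divides every interval equitably. Related uses of sorting and evenly spaced selection occur in B. Sturmfels [8, Chapter 14] and in the rounding argument of C.-P. Teo and J. Sethuraman [9]. What we add is the two-ended numbering in (4.3), together with the observation that (4.2), applied to the single row $a_l$, makes it balance every column.

**Remarks:** The same count shows that, *without* (§), Problem (P\*) has a half-integral optimum whenever $c$ is integral and an optimum exists.

Take a sorted list $(a_1,\dots,a_m)$ satisfying (4.1), adjoin the reversed copy $b_i=a_{m+1-i}$, and divide these $2m$ rows by (4.3). Suppose that column $e$ of the original list has $p$ entries $1$ and $q$ entries $-1$, so that $p-q=kc(e)$. The $1$'s of the first block and the $-1$'s of the second together contribute $c(e)$ to each class, by (4.4). The remaining nonzero entries do the same, by counting from the other end of the two blocks. Hence every $L_r$ has sum $2c$, and one of them costs at most $2v$. Half of its multiplicity vector is optimal.

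The denominator $2$ can be necessary. For the vectors $\mathcal D=\{(1,1),(1,-1)\}$ with $f=0$ and $c=(1,0)$, the only feasible solution is $\lambda=(\tfrac12,\tfrac12)$.
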